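# A conservation law for variance reduction in inner product sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**
The variance of an inner product estimator is a curve, because it depends on how similar the two vectors are. When the norms are known, maximum likelihood (MLE) and control variate estimators lower this curve sharply for similar vectors. We ask which curves can be obtained from a given number of bits when the sketch and the estimator are arbitrary. Sharp bounds were known for the maximum of the curve. We prove a conservation law for the whole curve: an explicit integral of the reciprocal variance is at most the number of stored bits. The law determines the asymptotic bit cost of every continuous curve within a factor of two. It holds with equality if and only if the curve, in a natural coordinate, is operator monotone in the sense of Löwner. For example, in high dimension, matching the MLE for $N$-bucket feature hashing up to an additive $\delta/N$ in the variance of the angle costs exactly $(\frac12+o(1))N\log_2(1+1/\delta)$ bits. Rounded feature hashing is within $0.26$ bits per bucket of this limit on all inputs. It is within one bit per bucket of optimal when both vectors are sketched.

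**Keywords** Variance reduction · Feature hashing · Sketching · Fisher information · Operator monotone functions

## 1 Introduction

A sketch replaces a high dimensional vector by a short record from which inner products can be estimated. The record is written once. It must then serve every query, from near duplicates to nearly orthogonal vectors. We treat the norms as known, so the inputs are unit vectors $\mathbf a,\mathbf b\in\mathbb R^D$, and we write $\lambda=\langle\mathbf a,\mathbf b\rangle$.

**Definition 1** (Feature hashing, Weinberger et al. 2009) Let $h:[D]\to[N]$ be pairwise independent and $g:[D]\to\{\pm1\}$ be four-wise independent, both uniform and independent of each other. The sketch $\boldsymbol\alpha\in\mathbb R^N$ of $\mathbf a$ has entries $\alpha_k=\sum_{i:h(i)=k}g(i)a_i$. The sketch $\boldsymbol\beta$ of $\mathbf b$ is defined likewise.

On dense inputs, the plain estimate $\langle\boldsymbol\alpha,\boldsymbol\beta\rangle$ has variance about $(1+\lambda^2)/N$. Verma et al. (2022) use the known norms to lower the asymptotic variance to

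$$\frac{(1-\lambda^2)^2}{N(1+\lambda^2)}=\frac{(1-\lambda^2)\,u}{N},\qquad\text{where}\quad u=u(\lambda)=\frac{1-\lambda^2}{1+\lambda^2}.\tag{1}$$

The variance is thus multiplied by $u^2$. This raises two questions. How far can variance reduction go if the sketch may also be redesigned? Must a gain at one similarity be paid for at another? A real number can hold unlimited information, so these questions have to be asked in bits.

**Definition 2** (Sketch) A sketch consists of a public random seed $\mathcal R$, a message $M=M(\mathbf a,\mathcal R)$ from a binary code that is prefix-free given $\mathcal R$, and an estimator $\hat\lambda(M,\mathcal R,\mathbf b)$. Its size is $\sup_{\mathbf a}\mathbb E|M|$.

The estimator sees $\mathbf b$ in full. Lower bounds in this model therefore also apply when both vectors are sketched.

From now on $N\to\infty$ is an accuracy parameter, and $D=D_N$ is a fixed sequence with $D/N\to\kappa\in(0,\infty]$. Finite $\kappa$ describes vector quantization at a fixed number of bits per coordinate. The case $\kappa=\infty$ describes dimensionality reduction.

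**Definition 3** (Curve and bit cost) A *curve* is a continuous function $\sigma:(0,1]\to(0,\infty)$ such that $V(\lambda)=(1-\lambda^2)\sigma(u(\lambda))$ extends continuously to $[-1,1]$. Its *bit cost* $B(\sigma)$ is the least $x\in[0,\infty]$ with the following property. For every $\epsilon>0$ and all large $N$, some sketch of size at most $(x+\epsilon)N$ satisfies

$$\mathbb E(\hat\lambda-\lambda)^2\le\frac{V(\lambda)+\epsilon}{N}\qquad\text{for all unit vectors }\mathbf a,\mathbf b .$$

To first order, $\sigma/N$ is the variance of the estimated angle. The plain estimator has the curve $1/u$, and the MLE has the curve $u$.

### 1.1 Our contribution

Define

$$L(\sigma)=\frac1{2\ln2}\int_0^1\frac{du}{\sigma(u)+u/\kappa},\qquad \underline\sigma(u)=\min_{u\le u'\le1}\sigma(u').\tag{2}$$

– **Every curve obeys a conservation law.** We show in Theorem 7 that
$$L(\sigma)\le L(\underline\sigma)\le B(\sigma)\le 2L(\underline\sigma).$$
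The lower bound allows nonlinear sketches, biased estimators and unlimited computation.

– **We determine exactly when the law is tight.** If $L(\sigma)<\infty$, then
$$B(\sigma)=L(\sigma)\quad\Longleftrightarrow\quad\sigma\text{ is operator monotone on }(0,1).$$
The two directions are Theorems 8 and 10. Each such curve is Pareto optimal: lowering it anywhere, without raising it elsewhere, costs more bits.

– **Feature hashing with control variates is nearly optimal among all sketches.** After rounding, it wastes less than $0.26$ bits per bucket. It wastes less than one bit per bucket when both vectors are sketched (Theorem 11).

Table 1 lists some of the resulting exact costs.

**Table 1** Exact bit costs

| Target | Regime | $B(\sigma)$ |
|---|---|---|
| Constant error, $V\equiv c$ | $\kappa<\infty$ | $\frac\kappa2\log_2\left(1+\frac1{\kappa c}\right)$ |
| MLE with a floor, $\sigma=u+\delta$ | $\kappa=\infty$ | $\frac12\log_2(1+1/\delta)$ |
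| Power law, $\sigma=u^\gamma$ with $0\le\gamma<1$ | $\kappa=\infty$ | $\frac{1}{2(1-\gamma)\ln2}$ |
| MLE, $\sigma=u$ | any $\kappa$ | $\infty$ |

**Main idea:** We model the query as the stored vector plus Gaussian noise of variance $t$. Information about the stored vector decays as $t$ grows. We bound the Fisher information about the angle at noise level $t$ by the rate of this decay at noise level $t/2$. The total decay is at most the size of the sketch. Equality forces the best estimators to be quadratic in the noise, and the divided differences of $\sigma$ then become inner products of their centered Hessians. This is Löwner's criterion for operator monotonicity.

### 1.2 Related work

Li et al. (2006) derived the variance (1) for random projections, and Verma et al. (2022) obtained it for feature hashing on dense inputs. Kang et al. (2026) explain why the MLE and the best control variate estimator have the same asymptotic variance. Li et al. (2014) compare the variance curves of several quantized projections. These works analyze particular sketches.

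For arbitrary sketches, the sharp results known to us concern a single number. At $r$ bits per coordinate, the least worst-case error is $(1+o(1))/(D(4^r-1))$. The upper bound is due to Ordentlich and Polyanskiy (2024), and the converse for arbitrary estimators to Balasubramanian et al. (2026, Theorem 4.3). This is the first row of Table 1. That accuracy over many scales costs a logarithmic factor is known up to constants from norm estimation in streams (Kane et al. 2010).

Hadar et al. (2019) show that estimating a Gaussian correlation $\rho$ with $k$ bits of communication has minimax error $(1+o(1))/(2k\ln2)$. They gain a factor $(1-\rho^2)^2$ by tuning the message to a known approximation of $\rho$, or by interaction. The corresponding curve has $L=\infty$, so no single sketch stays within a constant factor of it at all similarities. Barnes and Özgür (2021) bound Fisher information by mutual information at one parameter value. Our inequality makes all parameter values share one budget.

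We use several known techniques. Lemma 6 adapts the van Trees argument (Gill and Levit 1995). Storing the index of a suitably chosen random sample is standard; Hadar and Shayevitz (2019) use it for correlations. Storing the inner product of a vector with its own quantization appears in DRIVE and RaBitQ (Vargaftik et al. 2021; Gao and Long 2024). The factor-two construction combines layered coding with side information (Heegard and Berger 1985) with the sampling protocol of Braverman and Rao (2011). The rounding in Sect. 4 is dithered quantization (Ziv 1985).

**Organization of the paper:** Section 2 states the known results that we need. Section 3 proves the conservation law and characterizes equality. Section 4 applies the results to feature hashing, and Sect. 5 concludes. The factor-two upper bound is proved in the Appendix.

## 2 Background

Table 2 collects the notation. Mutual information is measured in nats.

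**Table 2** Notations

| Symbol | Meaning |
|---|---|
| $\lambda$, $u$ | inner product, and $(1-\lambda^2)/(1+\lambda^2)$ |
| $\kappa$ | limit of $D/N$, with $1/\infty=0$ |
| $q(u)$ | $1/(\sigma(u)+u/\kappa)$ |
| $f[u,u']$ | $(f(u')-f(u))/(u'-u)$, with $f[u,u]=f'(u)$ |
| $W_t$ | standard Brownian motion in $\mathbb R^D$ |
| $\mathrm{mmse}(X\mid Z)$ | $\mathbb E\lVert X-\mathbb E[X\mid Z]\rVert^2$ |

A function $f$ on an open interval is *operator monotone* if $A\preceq A'$ implies $f(A)\preceq f(A')$ for all Hermitian matrices with spectra in that interval. Examples on $(0,1)$ are $u+\delta$ and $u^\gamma$ for $0\le\gamma\le1$. The function $u^2+\delta$ is not operator monotone.

**Theorem 1** (Löwner 1934; see Bhatia 1997, Chapter V) *For a real function $f$ on an open interval, the following are equivalent:*

(i) *$f$ is operator monotone;*

(ii) *$f$ is $C^1$ and every matrix $(f[u_i,u_j])_{i,j}$ is positive semidefinite;*

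(iii) *$f$ continues analytically from the interval to the upper half-plane, with nonnegative imaginary part there.*

*On $(0,1)$, such a function has the form*
$$f(u)=f(\tfrac12)+\int_{[-2,2]}\frac{u-\frac12}{1-z(u-\frac12)}\,\mu(dz)$$
*for a finite positive measure $\mu$.*

**Lemma 2** (Guo et al. 2005) *Let $\mathbb E\|X\|^2<\infty$, let $W$ be independent of $(X,U)$, and put $Y_s=X+W_s$. Then for $s_0>0$,*
$$I(X;Y_{s_0}\mid U)=\frac12\int_{s_0}^\infty \mathrm{mmse}(X\mid U,Y_s)\,\frac{ds}{s^2}.$$

The space-time Hermite polynomials $h_{\mathbf n}(W_t,t)$ are orthogonal martingales with $\mathbb Eh_{\mathbf n}^2=\mathbf n!\,t^{|\mathbf n|}$ and $\partial_ih_{\mathbf n}=n_ih_{\mathbf n-\mathbf e_i}$. Gaussian integration by parts therefore gives the following standard fact.

**Lemma 3** *Let $f_j$ be the degree $j$ Hermite component of a square integrable function of $W_t$, and let $0<r<t$. The vector $\mathbb E[f_j\,(W_t-W_r)\mid W_r]/(t-r)$ has pure Hermite degree $j-1$ in $W_r$, and its expected squared norm is $j(r/t)^{j-1}\mathbb Ef_j^2/t$. For $f_1=\langle c,W_t\rangle$ it equals $c$. For $f_2=\frac12(W_t^TAW_t-t\operatorname{Tr}A)$ with $A$ symmetric, it equals $AW_r$.*

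We call an event *negligible* if its probability is $o(1/N)$, uniformly in $\mathbf a,\mathbf b$. We always clip estimates to $[-1,1]$. This cannot increase the error, and it allows us to ignore negligible events.

**Lemma 4** (Pilot estimate, from Charikar 2002) *There is a sketch of size $o(N)$ whose estimate $\ell\in[-1,1]$ satisfies $|\ell-\lambda|\le N^{-1/3}$ outside a negligible event.*

*Proof* Store the signs of $\lceil N^{3/4}\rceil$ Gaussian projections. Each sign differs between $\mathbf a$ and $\mathbf b$ with probability $\arccos(\lambda)/\pi$. Invert the observed frequency and apply Hoeffding's inequality. □

## 3 Analysis

We first prove a non-asymptotic conservation law for Gaussian inputs. Let $X\sim\mathcal N(\mathbf 0,\mathbf I_D)$, and let $U$ be any random element of a standard Borel space, jointly distributed with $X$. Let $W$ be independent of $(X,U)$, and put $Y_r=X+W_r$. To each $u\in(0,1)$ we attach

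$$s=\frac u{1-u},\qquad t=2s,\qquad\rho=\frac1{\sqrt{1+t}},\qquad\text{so that}\quad u=\frac{1-\rho^2}{1+\rho^2}.\tag{3}$$

The vectors $X$ and $Y=\rho Y_t$ form $D$ independent pairs of standard normal variables with correlation $\rho$. Let $S$ be the derivative in $\rho$ of their joint log density. Direct differentiation gives

$$\rho S=T_t:=\frac{\langle X,W_t\rangle+D}{t}-\frac{\|W_t\|^2}{t^2}.$$

The Fisher information of $(U,Y)$ about the angle $\arccos\rho$ is

$$K(u)=(1-\rho^2)\,\mathbb E\big(\mathbb E[S\mid U,Y]\big)^2=t\,\mathbb E\big(\mathbb E[T_t\mid U,Y_t]\big)^2 .$$

We compare it with a quantity at half the noise level:

$$\Phi(u)=\mathbb E\|m_s\|^2,\qquad\text{where}\quad m_r=\mathbb E[X-W_r/r\mid U,Y_r].$$

**Theorem 5** (Conservation law) *We have $K\le\Phi$ on $(0,1)$, and*
$$\int_0^1K(u)\,du\le\int_0^1\Phi(u)\,du\le2I(U;X).\tag{4}$$
*Moreover, $1/\Phi(u)-u/D$ is nondecreasing. In particular, $\Phi$ is nonincreasing.*

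*Proof* **Step 1: $K\le\Phi$.** Put $f_t=t\,\mathbb E[T_t\mid U,Y_t]$. Then $\mathbb Ef_tT_t=K(u)$ and $\mathbb Ef_t^2=tK(u)$. For $0<r<t$, let

$$n_{t,r}=\mathbb E\Big[f_t\,\frac{W_t-W_r}{t-r}\;\Big|\;X,U,W_r\Big].$$

Since $f_t$ is a function of $U$ and $Y_r+(W_t-W_r)$, the vector $n_{t,r}$ is a function of $(U,Y_r)$. Hence

$$\mathbb E\langle n_{t,r},m_r\rangle=\mathbb E\Big\langle n_{t,r},X-\frac{W_r}r\Big\rangle=\mathbb E\Big[f_t\Big\langle\frac{W_t-W_r}{t-r},\,X-\frac{W_r}r\Big\rangle\Big].$$

Write $W_r=(r/t)W_t+Z$, where $Z\sim\mathcal N(\mathbf 0,\frac{r(t-r)}t\mathbf I)$ is independent of $(X,U,W_t)$. Averaging the last inner product over $Z$ gives $\langle W_t/t,X-W_t/t\rangle+D/t=T_t$. Therefore

$$\mathbb E\langle n_{t,r},m_r\rangle=K(u)\qquad\text{for every }0<r<t.\tag{5}$$

Conditionally on $(X,U)$, expand $f_t$ in Hermite polynomials of $W_t$. Let $e_j$ be the unconditional second moment of the degree $j$ component, so that $\sum_je_j=tK(u)$. By Lemma 3, $\mathbb E\|n_{t,s}\|^2=t^{-1}\sum_jj2^{1-j}e_j$. Expanding $\mathbb E\|m_s-n_{t,s}\|^2$ and using Eq. (5) at $r=s$, we obtain

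$$\Phi(u)-K(u)=\mathbb E\|m_s-n_{t,s}\|^2+\frac1t\sum_{j\ge0}\big(1-j2^{1-j}\big)e_j.\tag{6}$$

The coefficient $1-j2^{1-j}$ vanishes for $j=1,2$ and is at least $1/4$ otherwise. Thus $K\le\Phi$.

**Step 2: the integral.** We have $\mathbb E[X\mid Y_s]=Y_s/(1+s)$, and so $X-W_s/s=(X-\mathbb E[X\mid Y_s])/u$. It follows that

$$u^2\Phi(u)=\mathrm{mmse}(X\mid Y_s)-\mathrm{mmse}(X\mid U,Y_s).$$

Also $u^2\,ds/s^2=du$. Applying Lemma 2 with and without $U$ gives, for $s_0=u_0/(1-u_0)$,

$$\frac12\int_{u_0}^1\Phi\,du=I(X;Y_{s_0})-I(X;Y_{s_0}\mid U)=I(U;Y_{s_0})\le I(U;X).$$

Letting $u_0\to0$ proves Eq. (4).

**Step 3: monotonicity.** This is a form of Stam's inequality, and we use the projection argument of Blachman (1965). Let $u<u'$, with corresponding times $s<s'$, and put

$$G=Y_s-\frac{1+s}{s'-s}(W_{s'}-W_s).$$

Given $(X,U,W_{s'})$, both $G$ and $X-W_s/s$ have conditional mean $X-W_{s'}/s'$. Further, $m_s=\mathbb E[X-W_s/s\mid U,Y_s,Y_{s'}]$ by independence of increments. Hence both $G$ and $m_s$ have conditional mean $m_{s'}$ given $(U,Y_{s'})$. They are orthogonal, because

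$$\mathbb E\langle G,m_s\rangle=\mathbb E\langle Y_s,m_s\rangle=\mathbb E\langle Y_s,X-W_s/s\rangle=0.\tag{7}$$

Finally, $\mathbb E\|G\|^2=D(1+s)(1+s')/(s'-s)=D/(u'-u)$. Jensen's inequality now gives

$$\Phi(u')\le x^2\Phi(u)+(1-x)^2\frac{D}{u'-u}\qquad\text{for every real }x.$$

Minimizing over $x$ yields $1/\Phi(u')\ge1/\Phi(u)+(u'-u)/D$. □

### 3.1 The bit cost of an arbitrary curve

Suppose that $B(\sigma)<\infty$. Letting $\epsilon\to0$ slowly in Definition 3, we get sketches of size at most $(B(\sigma)+o(1))N$ whose error is at most $(V(\lambda)+o(1))/N$, uniformly in the inputs. We run them on $\mathbf a=X/\|X\|$ and $\mathbf b=Y/\|Y\|$. Put

$$\xi_1=\frac{\|X\|^2}D-1,\qquad\xi_2=\frac{\|Y\|^2}D-1,\qquad\xi_3=\frac{\langle X,Y\rangle}D-\rho .$$

Let $\tilde\xi_1$ be $\xi_1$ rounded to a multiple of $1/(N\sqrt D)$, and take $U=(\mathcal R,M,\tilde\xi_1)$. The integer $N\sqrt D\,\tilde\xi_1$ has second moment $O(N^2)$, hence entropy $O(\ln N)$. The seed is independent of $X$, and $H(M\mid\mathcal R)\le\mathbb E|M|\ln2$. Therefore

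$$I(U;X)\le(B(\sigma)\ln2+o(1))N.\tag{8}$$

Write $K_N$ and $\Phi_N$ for the functions of Theorem 5 attached to this $U$.

**Lemma 6** *For every compact interval $\Lambda\subset(0,1)$,*
$$\liminf_{N\to\infty}\frac1N\int_\Lambda K_N\,du\ge\int_\Lambda q\,du.$$

*Proof* All error terms below are uniform on $\Lambda$. In terms of the $\xi_i$, the score satisfies

$$\frac SJ=\xi_3-\frac\rho{1+\rho^2}(\xi_1+\xi_2),\qquad\text{where}\quad J=\mathbb ES^2=\frac D{(1-\rho^2)u}.$$

The true inner product is

$$\lambda=\frac{\rho+\xi_3}{\sqrt{(1+\xi_1)(1+\xi_2)}}=\rho+\xi_3-\frac\rho2(\xi_1+\xi_2)+O(\|\xi\|^2).\tag{9}$$

This follows from Taylor's theorem when $\|\xi\|\le1/2$, and from $|\lambda|\le1$ otherwise. The remainder has $L^2$ norm $O(1/D)$.

Let $\eta=\hat\lambda-\lambda$, and consider the following function of $(U,Y)$:

$$\psi=\hat\lambda-\rho-\frac{\rho u}2(\tilde\xi_1+\xi_2).$$

Since $\rho(1+u)/2=\rho/(1+\rho^2)$, Eq. (9) shows that $\psi=\eta+S/J$ up to a term of $L^2$ norm $o(D^{-1/2})$.

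The error $\eta$ is a bounded function of $(\mathcal R,X,Y)$ that does not involve $\rho$. So the bias $\beta(\rho)=\mathbb E\eta$ is smooth, with $\beta'(\rho)=\mathbb E\eta S$. Since $\lambda\to\rho$ in probability and $V$ is continuous, $N\mathbb E\eta^2\le V(\rho)+o(1)$. In particular $\beta\to0$ uniformly. Using $N=O(D)$, we get

$$\mathbb E\psi S=1+\beta'+o(1),\qquad\frac{N\,\mathbb E\psi^2}{1-\rho^2}\le\frac1{q(u)}+\frac{2uN}D\,\beta'+o(1).$$

For every real $x$, we have $K_N/(1-\rho^2)\ge2x\,\mathbb E\psi S-x^2\,\mathbb E\psi^2$. Take $x=Ng(u)/(1-\rho^2)$, where $g$ is smooth and supported in the interior of $\Lambda$. This gives

$$\frac{K_N}N\ge2g-\frac{g^2}q+2\Big(g-\frac{uN}Dg^2\Big)\beta'+o(1).$$

Integrate over $\Lambda$. After an integration by parts, the term containing $\beta'$ tends to zero. Finally, let $g\to q$ in $L^2(\Lambda)$. □

**Theorem 7** *Every curve satisfies $L(\underline\sigma)\le B(\sigma)\le2L(\underline\sigma)$.*

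*Proof* The upper bound is proved in the Appendix. For the lower bound, we may assume $B(\sigma)<\infty$.

By Theorem 5 and Eq. (8), the functions $\Phi_N/N$ are nonincreasing and have bounded integrals. They are therefore locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise on $(0,1)$ to a function $\Phi_\infty$. Lemma 6, the inequality $K_N\le\Phi_N$ and Fatou's lemma give

$$\Phi_\infty\ge q\ \text{ almost everywhere},\qquad\int_0^1\Phi_\infty\,du\le2B(\sigma)\ln2.\tag{10}$$

The function $1/\Phi_\infty(u)-u/\kappa$ is nondecreasing by Theorem 5, and it is at most $\sigma$ almost everywhere. Since $\sigma$ is continuous, it is at most $\underline\sigma$. Thus $\Phi_\infty\ge1/(\underline\sigma+u/\kappa)$, and Eq. (10) completes the proof. □

### 3.2 Optimal sketches for operator monotone curves

Apart from a pilot, the sketch below stores only the index of a random rotation. The rotation is chosen so that it distributes the squared norm of $\mathbf a$ unevenly over blocks of coordinates, in prescribed proportions. The estimator measures how much of this pattern appears in the rotated query.

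**Theorem 8** *If the curve $\sigma$ is operator monotone on $(0,1)$, then $B(\sigma)=L(\sigma)$.*

*Proof* By Theorem 7, it suffices to prove $B(\sigma)\le L(\sigma)$. Fix $\epsilon>0$, and assume first that $\kappa<\infty$.

**Step 1: choosing the blocks.** The function $\sigma$ is nondecreasing, so it extends continuously to $[0,1]$. Contract its argument slightly towards $1/2$. In the representation of Theorem 1, the measure is then compactly supported in $(-2,2)$. Approximate this measure by finitely many atoms at nonzero points, and add a small constant to the function. We obtain

$$\tilde\sigma(u)=c_0+\sum_{i=1}^{n-1}\frac{c_i}{y_i-u},\qquad\sigma<\tilde\sigma\le\sigma+\epsilon\ \text{ on }[0,1],$$

with $c_1,\dots,c_{n-1}>0$ and distinct real poles $y_i\notin[0,1]$.

The poles cut the real line into $n$ intervals. On each of them, $u+\kappa\tilde\sigma(u)$ has positive derivative and runs from $-\infty$ to $+\infty$. This function is positive on $[0,1]$ and asymptotic to $u$ at infinity. Partial fractions therefore give

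$$Q(u):=\frac1{u+\kappa\tilde\sigma(u)}=\sum_{j=1}^n\frac{\nu_j}{u-\zeta_j},\qquad\nu_j>0,\quad\sum_j\nu_j=1,\quad\zeta_j\in\mathbb R\setminus[0,1].$$

Put $p_j=1/(1-\zeta_j)$ and $\tau_j=1-p_j=\zeta_j/(\zeta_j-1)>0$. Let $c=\sum_j\nu_jp_j=Q(1)>0$. Then $c+\sum_j\nu_j\tau_j=1$, and

$$-\frac\kappa2\sum_j\nu_j\log_2\tau_j=\frac\kappa{2\ln2}\int_0^1Q\,du=L(\tilde\sigma)\le L(\sigma).\tag{11}$$

**Step 2: the sketch.** Split $\mathbf x\in\mathbb R^D$ into one coordinate $x_0$ and blocks $\mathbf x^{(j)}$ of sizes $D_j=\nu_jD+O(1)$. Let $\Omega$ be the set of unit vectors with

$$x_0>0\qquad\text{and}\qquad\big|\,\|\mathbf x^{(j)}\|^2-\nu_j\tau_j\big|\le1/D\quad\text{for all }j.$$

On $\Omega$ we have $x_0=\sqrt c+O(1/D)$. The seed contains independent Haar orthogonal matrices $O_1,O_2,\dots$. We store the first index $i$ with $O_i\mathbf a\in\Omega$, together with an independent pilot from Lemma 4.

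For a uniform unit vector, $x_0^2$ and the squared block norms follow the Dirichlet law with parameters $(1/2,D_1/2,\dots,D_n/2)$. Stirling's formula applied to its density gives

$$\ln\Pr[\Omega]=\frac D2\sum_j\nu_j\ln\tau_j+O(\ln D).$$

The index has mean $1/\Pr[\Omega]$, and it has a prefix-free code of length $\log_2i+O(\log\log(i+2))$. By Jensen's inequality and Eq. (11), the size is at most $(L(\sigma)+o(1))N$.

**Step 3: the estimator.** Given the pilot $\ell$, put

$$u_\ell=u(\ell),\qquad\omega=\frac\ell{1+\ell^2},\qquad w=2\ell\omega=1-u_\ell,\qquad h_j=\frac1{u_\ell-\zeta_j}.$$

Write $\overline f=\sum_j\nu_jf_j$ and $Q=Q(u_\ell)=\overline h$. Uniformly in $\ell$, the $h_j$ are bounded and $Q$ is bounded away from zero. Since $1/p_j-1/h_j=w$, we have

$$(w\tau_j+u_\ell)h_j=(1-wp_j)h_j=p_j,\qquad c+w\,\overline{ph}=Q.\tag{12}$$

Let $H$ be the diagonal matrix with entry $0$ at coordinate $0$ and entry $h_j$ on block $j$. With $\mathbf y=O_i\mathbf b$, define

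$$\Psi=\sqrt c\,y_0-\omega\,\mathbf y^TH\mathbf y,\qquad\mu(\lambda)=c\lambda+\omega\lambda^2\,\overline{ph}-\omega Q,\qquad\hat\lambda=\ell+\frac{\Psi-\mu(\ell)}Q .$$

**Step 4: the error.** Condition on $\mathbf x=O_i\mathbf a$ and on a pilot value with $|\ell-\lambda|\le N^{-1/3}$. The index was selected using only the images of $\mathbf a$. Hence $\mathbf y=\lambda\mathbf x+\sqrt{1-\lambda^2}\,\mathbf z$, where $\mathbf z$ is uniform on the unit sphere of $\mathbf x^\perp$. With $\mathbf v=\sqrt c\,\mathbf e_0-2\omega\lambda H\mathbf x$, we get

$$\Psi=\sqrt c\,\lambda x_0-\omega\lambda^2\mathbf x^TH\mathbf x+\sqrt{1-\lambda^2}\,\langle\mathbf v,\mathbf z\rangle-\omega(1-\lambda^2)\,\mathbf z^TH\mathbf z .$$

The mean of $\Psi$ is $\mu(\lambda)+O(1/D)$, and $\mu'(\ell)=Q$ by Eq. (12). So the bias of $\hat\lambda$ is $O((\ell-\lambda)^2+1/D)=o(N^{-1/2})$.

The two random terms of $\Psi$ are uncorrelated by symmetry. For a uniform unit vector $\mathbf z$ in dimension $d$ and a symmetric matrix $A$,

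$$\mathrm{Var}(\mathbf z^TA\mathbf z)=\frac2{d+2}\Big(\frac{\operatorname{Tr}A^2}d-\Big(\frac{\operatorname{Tr}A}d\Big)^2\Big).$$

Applying this in $\mathbf x^\perp$ gives

$$D\,\mathrm{Var}\,\Psi=(1-\lambda^2)\Big[\|\mathbf v\|^2-\langle\mathbf v,\mathbf x\rangle^2+2\omega^2(1-\lambda^2)\big(\overline{h^2}-Q^2\big)\Big]+o(1).$$

We may replace $\lambda$ by $\ell$ inside the bracket. Up to $o(1)$, we then have

$$\|\mathbf v\|^2=c+w^2\,\overline{\tau h^2},\qquad\langle\mathbf v,\mathbf x\rangle=c-w\,\overline{\tau h}=u_\ell Q,\qquad2\omega^2(1-\ell^2)=wu_\ell .$$

By Eq. (12), the bracket becomes

$$c+w\,\overline{(w\tau+u_\ell)h^2}-u_\ell Q^2=Q-u_\ell Q^2=\kappa\tilde\sigma(u_\ell)Q^2.$$

Therefore $N\mathbb E(\hat\lambda-\lambda)^2\le(1-\lambda^2)\tilde\sigma(u(\lambda))+o(1)\le V(\lambda)+\epsilon+o(1)$, uniformly in $\mathbf a,\mathbf b$.

**Step 5: the case $\kappa=\infty$.** Apply a Gaussian projection to dimension $\lceil\kappa'N\rceil$, normalize, and use the sketch for $\kappa'$. The integral (2) for $\kappa'$ is at most the one for $\kappa=\infty$.

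The expansion (9) holds uniformly for correlations in $[-1,1]$. So the new inner product $\lambda'$ satisfies $\mathbb E(\lambda'-\lambda)^2\le C/(\kappa'N)$ for an absolute constant $C$, and $\mathbb EV(\lambda')\to V(\lambda)$ uniformly. By Minkowski's inequality,

$$\sqrt{N\mathbb E(\hat\lambda-\lambda)^2}\le\sqrt{V(\lambda)+\epsilon+o(1)}+\sqrt{C/\kappa'} .$$

Taking $\kappa'$ large completes the proof. □

**Corollary 9** *If $\underline\sigma$ is operator monotone, then $B(\sigma)=L(\underline\sigma)$. If $\sigma$ is operator monotone and $L(\sigma)<\infty$, then every other curve $\sigma'\le\sigma$ has $B(\sigma')>B(\sigma)$.*

*Proof* For the first claim, $L(\underline\sigma)\le B(\sigma)\le B(\underline\sigma)=L(\underline\sigma)$. For the second, $B(\sigma')\ge L(\sigma')>L(\sigma)=B(\sigma)$. □

Table 1 follows by integration. In its first row, $\underline\sigma\equiv c$.

### 3.3 Equality forces operator monotonicity

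**Theorem 10** *If $B(\sigma)=L(\sigma)<\infty$, then $\sigma$ is operator monotone on $(0,1)$.*

*Proof* **Step 1: the best estimators are nearly quadratic.** Take the subsequence from the proof of Theorem 7. The hypothesis and Eq. (10) force $\Phi_\infty=q$ almost everywhere. By Lemma 6, the nonnegative functions $(\Phi_N-K_N)/N$ then tend to zero in $L^1$ on compact intervals. Along a further subsequence, both $K_N(u)/N$ and $\Phi_N(u)/N$ tend to $q(u)$ for all $u$ in a set $\mathcal G$ of full measure.

Fix $u\in\mathcal G$. Write the degree one and degree two components of $f_t$ as

$$\langle c_t,W_t\rangle\qquad\text{and}\qquad\tfrac12\big(W_t^TA_tW_t-t\operatorname{Tr}A_t\big).$$

The vector $c_t$ and the symmetric matrix $A_t$ are functions of $(X,U)$. From $e_1+e_2\le tK_N(u)$ we get

$$\mathbb E\|c_t\|^2+s\,\mathbb E\|A_t\|_F^2\le K_N(u)=O(N).\tag{13}$$

By Eq. (6), both $\mathbb E\|m_s-n_{t,s}\|^2$ and $\sum_{j\ge3}e_j$ are $o(N)$. For fixed $r<t$, the numbers $j(r/t)^{j-1}$ are bounded. Lemma 3 therefore gives, in $L^2$,

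$$n_{t,r}=c_t+A_tW_r+o(\sqrt N),\qquad m_s=c_t+A_tW_s+o(\sqrt N).\tag{14}$$

**Step 2: divided differences are inner products.** Take distinct $u,u'\in\mathcal G$ whose times (3) satisfy $s'<t$ and $s<t'$. Use Eq. (5) with $r=s'$, and insert Eq. (14) at both points. This gives

$$K_N(u)=\mathbb E\langle c_t,c_{t'}\rangle+s'\,\mathbb E\operatorname{Tr}(A_tA_{t'})+o(N).$$

Exchange the two points and subtract. Since $s'-s=(u'-u)/((1-u)(1-u'))$, we obtain

$$\frac1N\mathbb E\operatorname{Tr}(A_tA_{t'})\to(1-u)(1-u')\,\frac{q(u)-q(u')}{u'-u}.\tag{15}$$

Next, $W_s/s=(1-u)\big(Y_s-(X-W_s/s)\big)$. With Eq. (7), this gives $\mathbb E\langle m_s,W_s/s\rangle=-(1-u)\Phi_N(u)$. By Eq. (14), the left side equals $\mathbb E\operatorname{Tr}A_t+o(\sqrt{ND})$. Hence

$$\frac{\mathbb E\operatorname{Tr}A_t}{\sqrt{ND}}\to-\frac{(1-u)q(u)}{\sqrt\kappa}.\tag{16}$$

Define the centered matrices

$$\hat A_u=\frac{A_t-D^{-1}(\mathbb E\operatorname{Tr}A_t)\mathbf I}{\sqrt N\,(1-u)\,q(u)}.$$

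Equations (15) and (16) yield

$$\mathbb E\operatorname{Tr}(\hat A_u\hat A_{u'})\to\frac{1/q(u')-1/q(u)}{u'-u}-\frac1\kappa=\sigma[u,u'].\tag{17}$$

Equation (13) gives $\limsup_N\mathbb E\|\hat A_u\|_F^2\le1/(u(1-u)q(u))$.

**Step 3: Löwner's criterion.** Let $\Lambda\subset(0,1)$ be a compact interval on which $s$ varies by a factor less than two. Let $C$ be the maximum of the last bound on $\Lambda$. By Eq. (17) and the Cauchy–Schwarz inequality, $|\sigma[u,u']|\le C$ for distinct points of $\mathcal G\cap\Lambda$. Since Gram matrices are positive semidefinite,

$$\sum_{i\ne j}g(u_i)g(u_j)\,\sigma[u_i,u_j]\ge-C\sum_ig(u_i)^2$$

for all distinct $u_1,\dots,u_n\in\mathcal G\cap\Lambda$ and every bounded measurable $g$. Choose the $u_i$ independently and uniformly in $\Lambda$, take expectations, divide by $n^2$, and let $n\to\infty$. We get

$$\iint_{\Lambda^2}g(u)g(u')\,\sigma[u,u']\,du\,du'\ge0.$$

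A mollification of $\sigma$ is an average of translates, so it has the same property on a slightly smaller interval. Its divided difference kernel is continuous, and hence positive semidefinite on every finite set. By Theorem 1, the mollification is operator monotone there. Operator monotonicity is preserved under pointwise limits, so $\sigma$ is operator monotone on the interior of $\Lambda$.

Such intervals cover $(0,1)$. The continuations given by Theorem 1(iii) agree for overlapping intervals, by the identity theorem. Thus condition (iii) holds on all of $(0,1)$. □

**Assumptions and overhead of the sketches:** The results make no density or moment assumption on the inputs. The sketches of Theorems 7 and 8 take exponential time, and the public seed is not counted in their size. The next section shows that a fast sketch loses little.

## 4 Application to feature hashing

Let $\kappa=\infty$, fix $\delta>0$, and put $\Delta=\sqrt{12\delta/N}$. Round each bucket $\alpha_k$ to the nearest point of a grid of spacing $\Delta$. Each grid has its own independent uniform public shift. The result is $\tilde{\boldsymbol\alpha}=\boldsymbol\alpha+\mathbf e$, where $\mathbf e$ is independent of the hash functions and has independent centered entries of variance $\delta/N$.

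We store $\tilde{\boldsymbol\alpha}$. We also store, rounded to multiples of $1/N$, the numbers $\|\boldsymbol\alpha\|^2$ and $\langle\mathbf e,\boldsymbol\alpha\rangle$ and an independent feature hashing sketch with $\lceil\sqrt N\rceil$ buckets. These extras take $o(N)$ bits in expectation. The clipped plain estimate $\ell$ from the small sketch satisfies $\mathbb E(\ell-\lambda)^2\to0$ uniformly.

In the *one-sided* version, the query is not rounded and we put $\mathbf e'=\mathbf 0$. In the *two-sided* version, it is stored in the same way with independent shifts. In both cases, write $\tilde{\boldsymbol\beta}=\boldsymbol\beta+\mathbf e'$ and

$$\hat\lambda=\langle\tilde{\boldsymbol\alpha},\tilde{\boldsymbol\beta}\rangle-\frac\ell{1+\ell^2}\big(\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2-2\big)-\ell\big(\langle\mathbf e,\boldsymbol\alpha\rangle+\langle\mathbf e',\boldsymbol\beta\rangle\big).$$

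The middle term is the control variate of Verma et al. (2022).

**Theorem 11** *The sketch above has size at most*
$$\Big(\frac12\log_2\Big(1+\frac1\delta\Big)+\frac12\log_2\frac{\pi e}6+o(1)\Big)N.$$
*Uniformly over all unit vectors, its one-sided and two-sided versions attain the curves*
$$\sigma_1=u+\delta\qquad\text{and}\qquad\sigma_2=u+2\delta+\delta^2\,\frac{1+u}{2u},$$
*respectively. Its asymptotic size per bucket is less than $B(\sigma_1)+0.26$ and less than $B(\sigma_2)+1$.*

*Proof* **Size.** Let $\varphi$ be the centered normal density with variance $(1+\delta)/N=\mathbb E\tilde\alpha_k^2$. Give the points of each shifted grid probabilities proportional to $\varphi$, and use a Shannon code for the product distribution. Averaged over the shift, the normalizing sum equals $1/\Delta$. By Jensen's inequality, the expected length per bucket is at most

$$\mathbb E[-\log_2\varphi(\tilde\alpha_k)]+\log_2\frac1\Delta+\frac1N=\frac12\log_2\frac{\pi e(1+\delta)}{6\delta}+\frac1N.$$

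**Error.** Condition on $\ell$, and put $\omega=\ell/(1+\ell^2)$ and $C=\frac12(\mathbf{ab}^T+\mathbf{ba}^T)-\omega(\mathbf{aa}^T+\mathbf{bb}^T)$. Up to a rounding error $O(1/N)$,

$$\hat\lambda-\lambda=\sum_{i\ne j}C_{ij}\,g(i)g(j)\mathbf 1[h(i)=h(j)]+\langle\mathbf e,\boldsymbol\beta-\ell\boldsymbol\alpha\rangle+\langle\mathbf e',\boldsymbol\alpha-\ell\boldsymbol\beta\rangle+\langle\mathbf e,\mathbf e'\rangle .$$

The four terms are orthogonal. The first has second moment at most $2\|C\|_F^2/N$, where

$$2\|C\|_F^2=\frac{(1-\lambda^2)^2}{1+\lambda^2}+4(1+\lambda^2)\Big(\omega-\frac\lambda{1+\lambda^2}\Big)^2 .$$

The second has second moment $\delta\big(1-\lambda^2+(\ell-\lambda)^2\big)/N$. In the two-sided version the third has the same second moment, and the fourth has $\delta^2/N$. Averaging over $\ell$ and using $1-\lambda^2=2u/(1+u)$ gives the two curves.

**Comparison.** We have $B(\sigma_1)=\frac12\log_2(1+1/\delta)$ by Theorem 8, and $\frac12\log_2(\pi e/6)<0.255$. Since $\sigma_2\le(u+\delta)^2/u$, Theorem 7 gives

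$$B(\sigma_2)\ge\frac1{2\ln2}\int_0^1\frac{u\,du}{(u+\delta)^2}\ge\frac12\log_2\Big(1+\frac1\delta\Big)-\frac1{2\ln2}.$$

Finally, $0.255+1/(2\ln2)<0.98$. □

## 5 Conclusion

The bits of a sketch form one budget, which all similarity levels share according to the integral (2). The budget can be spent without loss exactly on the operator monotone curves. The MLE curve of feature hashing with a floor is one of them, and rounded feature hashing comes within a fraction of a bit per bucket of its cost.

Three questions remain open. When $\underline\sigma$ is not operator monotone, we determine the cost only within a factor of two. We do not determine the exact cost when both vectors are sketched. We also do not know whether every operator monotone curve can be attained at its exact cost in polynomial time.

## Appendix—missing proofs

**Proof of the upper bound in Theorem 7:**

*Proof* Replacing $\sigma$ by $\underline\sigma$, we may assume that $\sigma$ is nondecreasing. By Step 5 of Theorem 8, we may assume $\kappa<\infty$.

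Fix $\epsilon>0$. In the variable $v=\lambda^2=(1-u)/(1+u)$, the function $\Gamma(v)=1/(\sigma(u)+\epsilon)$ is continuous, positive and nondecreasing on $[0,1]$. Fix a large $n$, and put $v_j=j/n$, $\Gamma_j=\Gamma(v_j)$, $\Gamma_{-1}=0$ and $\gamma_j=\Gamma_j-\Gamma_{j-1}$.

**The estimator.** For $0\le j<n$, the encoder generates independent *layers* $G_j$ with densities $P_j=\mathcal N(\sqrt{\gamma_jN}\,\mathbf a,\mathbf I)$. The layers up to $j$ determine

$$\tilde{\mathbf a}_j=\frac1{\Gamma_j\sqrt N}\sum_{i\le j}\sqrt{\gamma_i}\,G_i=\mathbf a+E_j,\qquad E_j\sim\mathcal N\Big(\mathbf 0,\frac{\mathbf I}{\Gamma_jN}\Big).$$

We store an independent pilot from Lemma 4, and each $\langle E_j,\mathbf a\rangle$ to within $1/N$. This takes $o(N)$ bits. Below we store the layers so that every $G_j$ with $v_j\le\ell^2$ is recovered outside a negligible event. For the largest such $j<n$, we output $\langle\tilde{\mathbf a}_j,\mathbf b\rangle-\ell\langle E_j,\mathbf a\rangle$.

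When recovery succeeds, the error is $\langle E_j,\mathbf b-\ell\mathbf a\rangle+O(1/N)$. Given $\ell$, the main term has second moment $(1-\lambda^2+(\ell-\lambda)^2)/(\Gamma_jN)$. By uniform continuity of $1/\Gamma$, the mean squared error is at most $(V(\lambda)+2\epsilon)/N$ for large $n$ and $N$.

**Predicting a layer.** Suppose that $v_j\le\ell^2$ and that the pilot is accurate. The vector $\mathbf a'=\operatorname{sgn}(\ell)\sqrt{v_j}\,\mathbf b$ satisfies $\|\mathbf a-\mathbf a'\|^2\le1-v_j+o(1)$. Let $\hat{\mathbf a}$ be the convex combination of $\mathbf a'$ and $\tilde{\mathbf a}_{j-1}$ with weights proportional to $1/(1-v_j)$ and $\Gamma_{j-1}/\kappa$. For $j=0$, this means $\hat{\mathbf a}=\mathbf 0$. Gaussian and chi-squared tail bounds show that, outside a negligible event,

$$\|\mathbf a-\hat{\mathbf a}\|^2\le d_j+o(1),\qquad\text{where}\quad\frac1{d_j}=\frac1{1-v_j}+\frac{\Gamma_{j-1}}\kappa .$$

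Put $x_j=\gamma_jd_j/\kappa$ and $P_j'=\mathcal N(\sqrt{\gamma_jN}\,\hat{\mathbf a},(1+x_j)\mathbf I)$. The estimator knows $P_j'$ once it has the earlier layers. Let $Z=G_j-\sqrt{\gamma_jN}\,\mathbf a$, which is independent of $\hat{\mathbf a}$. Outside a negligible event,

$$\ln\frac{P_j(G_j)}{P_j'(G_j)}=\frac D2\ln(1+x_j)-\frac{\|Z\|^2}2+\frac{\|Z+\sqrt{\gamma_jN}(\mathbf a-\hat{\mathbf a})\|^2}{2(1+x_j)}\le k_j,$$

where $k_j=\frac D2\ln(1+x_j)+\epsilon N/n$.

**Storing a layer.** For each $j$, the seed contains an independent unit rate Poisson process of points $(\mathbf g,y,\tau)\in\mathbb R^D\times\mathbb R_+^2$. The points carry independent uniform labels from a set of size $\lceil e^{k_j+\epsilon N/n}\rceil$. Among the points with $y\le P_j(\mathbf g)$, the encoder selects the one with least $\tau$. Its first component has density $P_j$ and is taken as $G_j$. Only its label is stored.

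The estimator looks for this label among the points with $y\le e^{k_j}P_j'(\mathbf g)$ and $\tau\le N$. The expected number of such points is $Ne^{k_j}$. If the earlier layers were recovered, this step can fail in only three ways:

– the likelihood ratio bound above fails;

– the selected point has $\tau>N$, which has probability $e^{-N}$;

– another listed point has the same label, which has probability at most $Ne^{-\epsilon N/n}$.

All three events are negligible. Induction on $j$ gives the claimed recovery.

**The size.** Up to an additive $2\epsilon+o(1)$, the number of nats divided by $N$ is

$$\frac\kappa2\sum_{j<n}\ln\frac{\kappa+\Gamma_j(1-v_j)}{\kappa+\Gamma_{j-1}(1-v_j)}=\frac\kappa2\sum_{j<n}\ln\frac{\kappa+\Gamma_j(1-v_j)}{\kappa+\Gamma_j(1-v_{j+1})}=\frac12\sum_{j<n}\int_{v_j}^{v_{j+1}}\frac{dv}{1/\Gamma_j+(1-v)/\kappa}.$$

On $[v_j,v_{j+1}]$ we have $1/\Gamma_j\ge\sigma(u)$. Also $1-v\ge u$ and $|dv/du|\le2$. So the last expression is at most $\int_0^1q\,du=2L(\sigma)\ln2$. Since $\epsilon$ is arbitrary, $B(\sigma)\le2L(\sigma)$. □
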